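# Depth-2 Rateless Relaying Minimizes Static Weighted Sum Download Time in Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weighted sum download time (WSDT) of a file sent from one source to $N$ peers, in the fluid model of a fully connected network with uplink and downlink limits. Xie, van der Schaar and Wesel showed that the best static allocation can be computed by a convex program with $\Theta(N^3)$ variables and achieved by network coding. We prove that, for all capacities and weights, the same optimum is achieved by an ideal rateless code at the source and forwarding along trees of depth at most two. Coding at the source cannot always be omitted. We describe the static rate region with $2N$ variables. A randomized algorithm then finds a $(1+\epsilon)$-optimal static allocation in $O(N^3\log(N/\epsilon))$ arithmetic operations, and another finds one in compact form in $O(N+\mathrm{poly}(1/\epsilon))$ operations. Two further results assume that no peer's uplink exceeds its downlink. The worst-case ratio of the static optimum to the known water-filling lower bound is exactly $4/3$, and the dynamic optimum over all finishing orders has an efficient polynomial-time approximation scheme.

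## I. Introduction

In a peer-to-peer (P2P) file transfer, receivers contribute their upload bandwidth to the distribution of the file. A basic theoretical question is how quickly the file can be delivered when the access links are the only bottlenecks.

When all receivers are served at one rate, the answer is well understood. The Mutualcast scheme of Li, Chou and Zhang [2] is optimal under uplink constraints and uses only trees of depth one and two. Network coding gives no gain in this setting [3]. Several rates have been studied for layered streams, where the demands are nested. Ponec et al. [4] showed that routing matches coding within layers, and Karagöz et al. [5] showed that it matches arbitrary coding under uplink constraints. Kurdoglu, Liu and Wang [6] showed that any multicast tree can be replaced by trees of depth one and two.

File transfer is less restrictive than layered streaming, since any sufficiently large set of coded chunks serves a receiver. Xie, van der Schaar and Wesel [1] studied the WSDT for static allocations, which stay fixed throughout the transfer. Their Theorem 1 gives the optimum by network coding and convex optimization, with an interior-point estimate of $O(N^{10.5})$ operations. They also proposed a depth-2 rateless scheme and a water-filling lower bound. Both were proved exact for equal weights and for abundant uplink bandwidth. For general weights and capacities, the evidence for near-optimality came from simulation.

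For dynamic allocations, Wu et al. [7] found the optimum under uplink constraints once the finishing order is given. Ezovski, Tang and Andrew [8] studied the sequential minimization of finishing times, which Chang et al. [9] showed need not minimize their average. The ordering rule of [1] has no approximation guarantee.

This paper uses the model of [1]. A source $s$ with uplink capacity $U_s>0$ holds a file, whose size we normalize to 1. Peer $j\in\{1,\dots,N\}$ has uplink capacity $U_j\ge0$, downlink capacity $D_j\in(0,\infty]$ and weight $W_j\ge 0$. If it finishes at time $t_j$, the WSDT is $\sum_jW_jt_j$. Terms of zero weight are omitted, and some weight is positive. Every node can send to every peer, and no peer joins or leaves. Data is infinitely divisible, and neither forwarding nor coding has any overhead.

## II. Main Contribution

Section III proves the main result, Theorem 1: the depth-2 rateless scheme attains every static rate vector that network coding attains. No relation between $U_j$ and $D_j$ is needed, although [1] assumes $U_j\le D_j$. The theorem also describes these rate vectors without link or flow variables. A five-peer example shows that the optimum can require coding at the source and non-nested data. The layered results [4], [5] therefore do not give the theorem.

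Section IV uses this description to compute the static optimum. The cost is $O(N^3\log(N/\epsilon))$ arithmetic operations for relative error $\epsilon$. With a compact output, the cost is linear in $N$ for fixed $\epsilon$.

Sections V and VI assume $U_j\le D_j$ for all $j$. Section V determines the worst-case error of the lower bound of [1]. Section VI extends polynomial-time optimization from the static to the dynamic scenario, up to a factor $1+\epsilon$ and with no finishing order supplied.

## III. Depth-2 Optimality in the Static Case

### A. Allocations and Flow Rates

An *allocation* $x$ assigns a rate $x_{sj}\ge0$ to each link from the source and a rate $x_{ij}\ge0$ to each link between distinct peers. Let $u_s$ and $u_j$ be its total upload rates, and let $d_j$ be the total download rate of peer $j$. The allocation is *feasible* if $u_s\le U_s$, $u_j\le U_j$ and $d_j\le D_j$ for all $j$.

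Let $\lambda_j$ be the maximum flow from $s$ to $j$ with link capacities $x$. Peer $j$ needs time at least $1/\lambda_j$, and linear network coding achieves these times simultaneously [1, Lemma 3]. The static optimum is therefore

$$T^*=\min_{x\text{ feasible}}\ \sum_j \frac{W_j}{\lambda_j(x)}.$$

An allocation is *depth-2* if $x_{ij}\le x_{si}$ for all distinct peers $i,j$. In that case $\lambda_j=d_j$, and the rateless scheme of [1] achieves this rate. The source never repeats a coded chunk, and each peer forwards only chunks received directly from the source.

Write $\tilde D_j=\min(D_j,U_s)$ and $v^+=\max(v,0)$.

### B. A Price Inequality

We compare arbitrary allocations with depth-2 allocations by pricing the uplinks. Each cut below consists of one receiver and all sufficiently cheap peers. Cuts of a similar shape, defined by layers, appear in [5].

**Lemma 1.** *Let $w\in\mathbb R^N$ and put*

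$$h_i(t)=w_i+\sum_{l\ne i}(w_l-t)^+ .$$

*Suppose that $p_s,p_1,\dots,p_N\ge0$ satisfy $h_i(p_i)\le p_s$ for all $i$. Then every allocation satisfies*

$$\sum_{l:\,w_l>0}w_l\lambda_l+\sum_{l:\,w_l\le0}w_ld_l\ \le\ p_su_s+\sum_ip_iu_i. \tag{1}$$

*Proof.* Lower each $p_i$ to the least $t\ge0$ with $h_i(t)\le p_s$. This can only strengthen (1). By continuity, we now have $h_i(p_i)=p_s$ whenever $p_i>0$.

For a peer $l$ with $w_l>0$ and for $0<t<w_l$, let

$$X_l(t)=\{l\}\cup\{i:p_i<t\}.$$

The total rate entering $X_l(t)$ is at least $\lambda_l$. Integrate this inequality over $t$, sum over these $l$, and add the terms $w_ld_l$ with $w_l\le0$. The result bounds the left side of (1) by a linear form in $x$. It suffices to show that each link has coefficient at most the price of its sender.

For the link $s\to j$, the term $l=j$ contributes $w_j$, and each $l\ne j$ contributes $(w_l-p_j)^+$. The coefficient is $h_j(p_j)\le p_s$.

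For the link $i\to j$, the term $l=j$ contributes $\min(w_j,p_i)$, whatever the sign of $w_j$. The term $l=i$ contributes nothing. Any other $l$ contributes the length of the set of $t<w_l$ with $p_j<t\le p_i$.

If $p_j\ge p_i$, these sets are empty and the coefficient is at most $p_i$. If $p_j<p_i$, the coefficient is

$$\begin{aligned}
&\min(w_j,p_i)+\sum_{l\ne i,j}\big[(w_l-p_j)^+-(w_l-p_i)^+\big]\\
&\qquad=h_j(p_j)-h_i(p_i)+\min(w_i,p_j).
\end{aligned}$$

Here $p_i>0$, so $h_i(p_i)=p_s\ge h_j(p_j)$. The coefficient is thus at most $p_j<p_i$. ∎

Negative entries of $w$ are what allow the next lemma to preserve downlink constraints.

**Lemma 2.** *For every allocation $x$ there is a depth-2 allocation $x'$ in which no node uploads more than in $x$, and*

$$\lambda_j(x)\le d_j(x')\le d_j(x)\qquad\text{for all }j.$$

*Proof.* Let $\mathcal P$ be the polytope of download vectors of depth-2 allocations whose upload rates are at most those of $x$. Suppose that $\mathcal P$ misses the box $\prod_j[\lambda_j(x),d_j(x)]$. By strict separation, there is a $w$ such that $\max_{\rho\in\mathcal P}w\cdot\rho$ is smaller than the minimum of $w\cdot\rho$ over the box. That minimum is the left side of (1).

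By linear programming duality, the maximum over $\mathcal P$ equals the minimum of $p_su_s+\sum_ip_iu_i$ over $p,q\ge0$ satisfying

$$p_i+q_{ij}\ge w_j\quad(j\ne i),\qquad p_s\ge w_i+\sum_{j\ne i}q_{ij}.$$

These constraints imply $h_i(p_i)\le p_s$, which contradicts Lemma 1. ∎

### C. The Static Rate Region

Let $\sigma_k(v)$ be the sum of the $k$ largest entries of a vector $v$.

**Theorem 1 (Static Rate Region).** *For arbitrary capacities and any $r\in\mathbb R_{\ge0}^N$, the following are equivalent.*

*(a) Some feasible allocation has $\lambda_j\ge r_j$ for all $j$.*

*(b) Some feasible depth-2 allocation has $d_j\ge r_j$ for all $j$.*

*(c) There is a vector $a\in\mathbb R^N$ such that*

$$0\le a_j\le\tilde D_j,\qquad 0\le r_j\le\tilde D_j,\qquad \sum_ja_j\le U_s, \tag{2}$$

$$\sigma_k(r-a)\le\sum_{i=1}^N\min(U_i,ka_i),\qquad k=1,\dots,N. \tag{3}$$

*Hence $T^*$ is the minimum of $\sum_jW_j/r_j$ subject to (2) and (3), and the depth-2 rateless scheme attains it.*

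*Proof.* Lemma 2 shows that (a) implies (b), and the reverse implication is immediate.

(**Converse: (b) implies (c).**) Put $a_j=x_{sj}$. Then $d_j\le\sum_i a_i\le U_s$, which together with feasibility gives (2). Peer $i$ sends at most $\min(U_i,ka_i)$ to any set of $k$ peers, which gives (3).

(**Achievability: (c) implies (b).**) We first allow a peer to send to itself, and then remove these fictitious transmissions.

*Step 1.* Put $b_j=(r_j-a_j)^+$. The right side of (3) is nondecreasing in $k$, so every set $S$ of peers satisfies

$$\sum_{j\in S}b_j\le\sum_i\min(U_i,|S|a_i).$$

These are the cut conditions of a transportation problem. By the max-flow min-cut theorem, there is an $N\times N$ matrix $z$, with diagonal entries allowed, such that

$$0\le z_{ij}\le a_i,\qquad\sum_jz_{ij}\le U_i,\qquad\sum_iz_{ij}=b_j.$$

Put $\rho_j=a_j+\sum_iz_{ij}=\max(a_j,r_j)$. Then $r_j\le\rho_j\le\tilde D_j$.

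*Step 2.* Transfer a common fraction of every $z_{jj}$ to $a_j$, until either the diagonal vanishes or $\sum_ja_j=U_s$. This preserves $\rho$, the row bounds and the inequalities $z_{ij}\le a_i$. If the diagonal vanishes, then $a$ and $z$ form the required allocation.

*Step 3.* Otherwise $\sum_ja_j=U_s$, and so

$$\sum_{i\ne j}(a_i-z_{ij})=U_s-\rho_j+z_{jj}\ge z_{jj}.$$

We can therefore choose $\eta_j\in[0,1]$ such that the numbers $e_{ij}=\eta_j(a_i-z_{ij})$, $i\ne j$, satisfy $\sum_{i\ne j}e_{ij}=z_{jj}$. Put $c_{ij}=z_{ij}+e_{ij}\le a_i$.

The allocation with source rates $a_i$ and peer rates $c_{ij}$ is depth-2 and has download vector $\rho$, but it may overload peer uplinks. It is the superposition, over all $i$ and $v\in(0,a_i)$, of the trees

$$s\to i\to L_i(v),\qquad L_i(v)=\{j\ne i:c_{ij}>v\},$$

each carrying rate $dv$.

For each leaf $j\in L_i(v)$, exchange the roles of $i$ and $j$ on a fraction $e_{ij}/(c_{ij}|L_i(v)|)$ of this tree's rate. The fractions for one tree sum to at most 1. An exchange changes neither the download rates nor the source load, and it moves $|L_i(v)|$ units of upload per unit of rate from $i$ to $j$. The total upload moved from $i$ to $j$ is thus

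$$\int_0^{c_{ij}}\frac{e_{ij}}{c_{ij}}\,dv=e_{ij},$$

with nothing moved when $c_{ij}=0$. Peer $i$ now uploads

$$\sum_{j\ne i}(c_{ij}-e_{ij})+\sum_{l\ne i}e_{li}=\sum_{j}z_{ij}\le U_i .$$

The result is still a superposition of trees of depth at most two. It is therefore a feasible depth-2 allocation with download vector $\rho\ge r$. ∎

### D. An Example That Needs Coding at the Source

Take five peers with unlimited downlinks and

$$U_s=3,\qquad (U_j)=(0,0,2,2,4),\qquad (W_j)=(9,9,4,4,1).$$

The total uplink capacity is 11. The Cauchy–Schwarz inequality gives $\sum_jW_j/\lambda_j\ge 11^2/11=11$. Equality requires all uplinks to be saturated and $d=\lambda=(3,3,2,2,1)$.

Equality holds when each of the following links has rate 1: from the source to peers 3, 4 and 5; from peers 3 and 4 to peers 1 and 2; and from peer 5 to every other peer. Hence $T^*=11$.

**Proposition 1.** *In this network, no static scheme that sends only uncoded parts of the file has WSDT equal to $T^*$.*

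*Proof.* Consider any optimal allocation. For $j\ne5$, the cut around $\{5,j\}$ gives $\lambda_j\le d_j+d_5-x_{5j}$, so $x_{5j}\le1$. Peer 5 is saturated, and therefore $x_{5j}=1$ for all four $j$.

Peers 1 and 2 upload nothing and both have flow $U_s$, so the source sends to neither. They must then use the entire uplinks of peers 3 and 4. It follows that $x_{s3}=x_{s4}=x_{s5}=1$.

Suppose that an uncoded scheme meets the times $1/\lambda_j$. Peer 1 finishes at time $1/3$. The parts $X_3,X_4,X_5$ sent by the source to peers 3, 4 and 5 up to that time must therefore be disjoint and of size $1/3$ each.

Peers 3 and 4 finish at time $1/2$, so neither receives anything twice. Each has by then received an amount $1/2$ from peer 5, which holds at most $1/2$. Both thus receive the same part $Y$ of size $1/2$, and $Y$ is disjoint from $X_3\cup X_4$. This is impossible, because $1/2+2/3>1$. ∎

Nested layers cannot deliver these rates either. Under the allocation just derived, peers 3, 4 and 5 would hold only data from one stream of rate 2, and could not give peer 1 rate 3.

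## IV. Convex Optimization of the Static WSDT

This section counts arithmetic operations on real numbers, including logarithms and rounding. We use the cutting-plane method of Jiang, Lee, Song and Wong [10, Theorem 1.1]. Given a separation oracle of cost $S$ for a convex set in $[0,1]^n$, it finds a point of the set or concludes that the set contains no ball of radius $\eta$. It is randomized, succeeds with high probability, and takes $O((nS+n^3)\log(n/\eta))$ operations.

An allocation has $N^2$ entries, so a faster algorithm must describe it compactly. A *compact allocation* lists the source rates, a class label for each peer, and the rate $x_{ij}$ for each ordered pair of classes.

**Lemma 3.** *Let $0<\epsilon\le1/2$. Suppose the peers are given in $K$ classes, with $(U_j,D_j,W_j)$ constant on each class. A randomized algorithm finds a feasible compact depth-2 allocation with WSDT at most $(1+\epsilon)T^*$ in $O(N+K^3\log(N/\epsilon))$ operations.*

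*Proof.* The program of Theorem 1 is convex and invariant under permutations within classes. We may therefore take $a$ and $r$ constant on classes. Use the $2K$ coordinates $a_j/\tilde D_j$ and $r_j/\tilde D_j$, which lie in $[0,1]$.

(**Separation.**) Sort the classes by decreasing $r_j-a_j$. The left side of (3) is linear in $k$ between class boundaries, and the right side is concave in $k$. It suffices to check the $K$ boundaries, which takes $O(K^2)$ operations. A violation gives a separating linear inequality when we fix the selected classes and the active term of each minimum.

(**Optimization.**) Let $Q$ be the convex set of feasible points with $r>0$ and objective at most $(1+\epsilon)T^*$. The box

$$\frac1{2N}\le\frac{a_j}{\tilde D_j}\le\frac1N,\qquad\frac1{4N}\le\frac{r_j}{\tilde D_j}\le\frac1{2N}$$

is feasible, because $r\le a$ throughout it. Mixing an optimum with this box, in proportions $1-\epsilon/2$ and $\epsilon/2$, shows that $Q$ contains a cube of side $\epsilon/(8N)$.

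Run the cutting-plane method with $\eta=\epsilon/(32N)$. If a query violates (2), (3) or $r>0$, return the corresponding cut. Otherwise record the query and return the gradient cut of the objective. Each cut made at a point outside $Q$ is valid for $Q$. The method must therefore reach a point of $Q$, and the best recorded point belongs to $Q$.

(**Construction.**) Step 1 of Theorem 1 is a maximum flow between classes, spread evenly over their members. It takes $O(K^3)$ operations. The quantities in Steps 2 and 3 depend only on classes.

To obtain the link rates, put $G_i(y)=\int_0^y dv/|L_i(v)|$. The exchanges of $i$ with $j$ move rate $(e_{ij}/c_{ij})G_i(c_{ij})$ from the path $s\to i\to j$ to the path $s\to j\to i$. For each third peer $k$, they move rate $(e_{ij}/c_{ij})G_i(\min(c_{ij},c_{ik}))$ from $i\to k$ to $j\to k$. Each of the $O(K^2)$ distinct link rates is thus a sum of $O(K)$ terms when grouped by class. All of them can be computed in $O(K^3)$ operations. ∎

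Rounding the input makes the number of classes small.

**Theorem 2 (Static Optimization).** *For arbitrary capacities and weights and $0<\epsilon\le1/2$, a randomized algorithm finds, with probability at least $2/3$, a feasible compact depth-2 allocation with WSDT at most $(1+\epsilon)T^*$. The number of arithmetic operations is*

$$O\Big(\min\big\{N^3\log(N/\epsilon),\ N+\epsilon^{-9}\log^{10}(1/\epsilon)\big\}\Big).$$

*Proof.* The first bound is Lemma 3 with $K=N$.

For the second, scale so that $U_s=1$. Replace $D_j$ by $\tilde D_j$ and $U_j$ by $\min(U_j,N)$, which does not change the feasible depth-2 allocations. Scale the weights so that $\max_jW_j/D_j=1$. Then $T^*\ge1$.

Let $\delta$ be a sufficiently small constant multiple of $\epsilon$. Call a peer *slow* if $D_j<\delta/N^2$ and *weak* if $U_j<\delta/N$. Form a reduced instance as follows:

1. Delete the slow peers and set the uplinks of weak peers to zero.
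2. Raise each weight to at least $\delta^2D_j/N^2$.
3. Round the peer capacities down, and the weights up, to powers of $1+\delta$.

All nonzero parameters now lie between $\delta^3/(2N^4)$ and $2N$. There are $K=O((\delta^{-1}\log(N/\delta))^3)$ classes, and bucketing finds them in $O(N+K)$ operations.

Take an optimal depth-2 allocation of the original instance, with rates $r_j$. Let $T_1$ be the part of its WSDT due to peers that are not slow. Each slow or weak peer uploads at most $\delta/N$. Let the source make all these transmissions instead, delete the slow peers, and divide all rates by $1+\delta$. The result is a feasible depth-2 allocation of the reduced instance.

Mix it, in proportions $1-\delta$ and $\delta$, with direct service at rates $D_j/((1+\delta)N)$. Peer $j$ then has rate at least $((1-\delta)r_j+\delta D_j/N)/(1+\delta)$. Its new weight is at most $(1+\delta)(W_j+\delta^2D_j/N^2)$. The reduced optimum is therefore at most

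$$(1+\delta)^2\Big(\frac{T_1}{1-\delta}+\delta\Big).$$

Solve the reduced instance within a factor $1+\delta$ by Lemma 3. Add direct service to each slow peer at rate $D_j$, which loads the source by at most $\delta$, and divide all rates by $1+\delta$. This allocation is feasible for the original instance. Since $\sum_{j\text{ slow}}W_j/D_j\le T^*-T_1$ and $T^*\ge1$, its WSDT is $(1+O(\delta))T^*$.

The cost is $O(N+\epsilon^{-9}\log^{10}(N/\epsilon))$. If $N\le\epsilon^{-10}$, then $\log(N/\epsilon)=O(\log(1/\epsilon))$. Otherwise the second term is $O(N^{0.9}\log^{10}N)=O(N)$. ∎

Using the ellipsoid method instead makes the algorithm deterministic, with $K^4$ in place of $K^3$ in Lemma 3.

## V. Tightness of the Uplink-Bandwidth-Sum Bound

The lower bound of [1] is

$$T_0=\min\Big\{\sum_j\frac{W_j}{r_j}\ :\ 0\le r_j\le\tilde D_j,\ \ \sum_jr_j\le U_s+\sum_jU_j\Big\}.$$

Let $r^*$ be a minimizer, and put $\rho=\max_jr_j^*$ and $m=\sum_jr_j^*/\rho\ge1$. The number $m$ measures how many peers effectively share the bandwidth.

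**Theorem 3 (Sharp Gap).** *If $U_j\le D_j$ for all $j$, then*

$$T_0\le T^*\le\frac{m^2}{m^2-m+1}\,T_0\le\frac43\,T_0.$$

*For every integer $m\ge2$, some such network attains equality in the middle inequality.*

*Proof.* The first inequality is from [1]. Put $\gamma=1-1/m+1/m^2$, which is at least $3/4$.

(**Upper bound.**) Let $V=(m\rho-U_s)^+$. Then $V\le\sum_iU_i$ and $V\le(m-1)\rho$. Choose $v_i\in[0,U_i]$ with sum $V$, and set

$$x_{ij}=\frac{v_i}{m}\cdot\frac{r_j^*}{\rho},\qquad x_{sj}=\frac{v_j}m+\beta r_j^*,\qquad \beta=1-\frac{V(1+1/m)}{m\rho}.$$

The bound $V\le(m-1)\rho$ gives $\beta\ge0$, so the allocation is depth-2. Peer $i$ uploads at most $v_i$, and the source uploads $m\rho-V\le U_s$. Moreover,

$$d_j\ge r_j^*\Big(\frac{V}{m\rho}+\beta\Big)=r_j^*\Big(1-\frac V{m^2\rho}\Big)\ge\gamma r_j^*.$$

If $d_j>D_j$, reduce the incoming rates of $j$ until $d_j=D_j\ge r_j^*$, keeping $x_{sj}\ge v_j/m$. This is possible because $v_j/m\le U_j\le D_j$, and it preserves the depth-2 property. Hence $T^*\le T_0/\gamma$.

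(**Equality.**) Take $U_s=1$ and unlimited downlinks. Let there be $m$ peers of weight 1 and uplink 0, and one helper $h$ of weight 0 and uplink $m-1$. Then $r^*=(1,\dots,1,0)$ and $T_0=m$. By (2) and (3), the rates of the first $m$ peers sum to at most

$$1-a_h+\min(m-1,ma_h)\le m\gamma.$$

The Cauchy–Schwarz inequality gives $T^*\ge m/\gamma$. ∎

## VI. The Dynamic Scenario

A *schedule* is a finite sequence of epochs, each with a feasible allocation. Peers may store data. As in [1], [7], peer $j$ can finish by time $t$ exactly when the time-expanded graph up to $t$ carries one unit of flow to $j$. Linear network coding meets all these times simultaneously [11].

Throughout this section the input is rational and $U_j\le D_j$ for all $j$. Choose the time unit so that $U_s+\sum_jU_j=1$, and replace $D_j$ by $\min(D_j,1)$. Let $P$ be the set of peers with positive weight. The others act as helpers and can be served at the end. Let $t_j^*$, $j\in P$, be optimal download times, and let $T^{\rm dyn}$ be their WSDT. Fix an integer $q\ge2$ and put $\delta=1/q$.

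For an ordered subset of the peers, minimizing their weighted deadlines in that order is a linear program [7]. Its variables are the epoch lengths, link volumes and flows, and downlink limits only add linear constraints. One epoch between consecutive deadlines suffices, because averaging the allocation there merges vertices of the time-expanded graph and cannot reduce a flow.

We use this program for a bounded number of early peers and a simpler model for the rest.

### A. Download Plans

A *plan* for $J\subseteq P$ consists of continuous, piecewise linear, nondecreasing functions $y_j$, $j\in J$. Each starts at 0 and stays at 1 from a time $\tau_j$ onward. They must satisfy

$$y_j(t)\le U_st,\qquad y_j'(t)\le D_j,\qquad\sum_{j\in J}y_j'(t)\le1. \tag{4}$$

**Lemma 4.** *Every plan yields a schedule with $t_j\le(1+2\delta)\tau_j+1/\delta$ for all $j\in J$.*

*Proof.* The source sends only distinct rateless-coded data.

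Suppose first that $U_s\ge\delta$. For a time $1/U_s\le1/\delta$, the source sends to each peer $i$ at rate $U_sU_i\le D_i$. This gives $i$ a stock of size $U_i$. Now start the plan. Each node $i\ne j$ sends to $j$ at rate $U_iy_j'(t)$, with peers sending their stock and the source sending fresh data. All capacities are respected. At plan time $\tau_j$, peer $j$ holds $U_s+\sum_iU_i=1$ unit of distinct data.

Suppose next that $U_s<\delta$, and put $U=1-U_s$. The source streams to each peer $i$ at rate $U_sU_i/U$. Peer $i$ forwards this stream, in order, to each other peer $j\in J$ at rate $y_j'(t)U_i/U$. The first inequality of (4) ensures that it forwards only data that has arrived. At time $\tau_j$, peer $j$ holds at least $U_i/U$ of every stream, and hence at least one unit.

Peer $i$ uploads at rate at most $U_i/U$. Peer $j$ downloads at rate at most $U_sU_j/U+D_j\le D_j/U$. Slowing the schedule by the factor $1/U\le1+2\delta$ makes it feasible. ∎

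When all $U_j$ vanish, finding a good plan is the equal-volume case of malleable task scheduling. For general volumes, that problem has a 2-approximation [12], and a $(3/2+\epsilon)$-approximation for equal weights [13]. The next lemma exploits the equal volumes, using interval-indexed programming and randomized rounding in the manner of [14], [15].

**Lemma 5.** *For any $J\subseteq P$, one can compute, in time polynomial in $q$ and the input length, a plan with*

$$\sum_{j\in J}W_j\tau_j\le(1+2\delta)\sum_{j\in J}W_j\big((1+\delta)t_j^*+\delta^{-2}\big).$$

*Proof.* Define $g_0=0$ and $g_k=(1+\delta)g_{k-1}+\delta^{-2}$, and put $\Delta_k=g_k-g_{k-1}\ge\delta^{-2}$. Direct service at rates $\tilde D_i/N$ shows that $t_j^*\le N\sum_i(W_i/\tilde D_i)/W_j$. Polynomially many grid points therefore cover all $t_j^*$.

Let $\xi_{jl}\ge0$ be the fraction of peer $j$ assigned deadline $g_l$. Let $v_{jlk}\ge0$, $k\le l$, be the volume this fraction receives in interval $k$. Minimize $\sum_{j,l}W_jg_l\xi_{jl}$ subject to

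$$\sum_l\xi_{jl}=1,\qquad\sum_{k\le l}v_{jlk}=\xi_{jl},\qquad\sum_{j,l}v_{jlk}\le\Delta_k,$$

$$v_{jlk}\le\xi_{jl}D_j\Delta_k,\qquad\sum_{k'\le k}v_{jlk'}\le\xi_{jl}U_sg_k .$$

(**Value.**) In the optimal schedule, let $f_j(t)$ be the maximum flow to $j$ by time $t$, truncated at 1. Then $f_j(t)\le U_st$. The increase of $f_j$ over an interval is at most the volume that $j$ downloads during it. To see this, decompose a flow into paths and stop each path at its first visit to a copy of $j$.

Assign $j$ entirely to the first $g_l\ge t_j^*$, with volumes $f_j(g_k)-f_j(g_{k-1})$. This solution is feasible, and $g_l\le(1+\delta)t_j^*+\delta^{-2}$. The program's value is thus at most $\sum_{j\in J}W_j((1+\delta)t_j^*+\delta^{-2})$.

(**Rounding.**) Independently for each $j$, choose $l_j=l$ with probability $\xi_{jl}$. Put $V_{jk}=v_{jlk}/\xi_{jl}\in[0,1]$ for $k\le l$, and $V_{jk}=0$ otherwise. Stretch interval $k$ to length $\max(\Delta_k,\sum_jV_{jk})$, and deliver the volumes at constant rates. This is a plan.

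The variable $Z_{jk}=\sum_{i\ne j}V_{ik}$ is independent of $l_j$. Its mean $\mu_{jk}$ and its variance are both at most $\Delta_k$. The stretched length is at most $\Delta_k+1+|Z_{jk}-\mu_{jk}|$, and hence at most

$$\Lambda_{jk}=\Delta_k+1+\frac{\delta\Delta_k}2+\frac{(Z_{jk}-\mu_{jk})^2}{2\delta\Delta_k}.$$

Since $\Delta_k\ge\delta^{-2}$, we have $\mathbb E\Lambda_{jk}\le(1+2\delta)\Delta_k$. Consequently

$$\Phi=\sum_jW_j\sum_{k\le l_j}\Lambda_{jk}$$

is an upper bound on $\sum_jW_j\tau_j$, and its mean is at most $1+2\delta$ times the program's value. When expanded, $\Phi$ has polynomially many terms, each involving at most three of the choices. The method of conditional expectations therefore finds choices with $\Phi\le\mathbb E\Phi$ deterministically. ∎

### B. An Approximation Scheme for the Ordering Problem

The algorithm tries every threshold $\theta\in\{q^2,q^3,\dots,q^{q+1}\}$, following the shifting idea of [16]. Let $H$ consist of the $q\theta^2$ heaviest peers of $P$, or all of $P$ if there are fewer. For every ordered subset $E$ of $H$, it does the following:

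1. Solve the ordered linear program for $E$, with all deadlines at most $\theta$. Discard $E$ if this is infeasible.
2. From time $\theta$, serve $J=P\setminus E$ by Lemmas 4 and 5.

It returns the best schedule found.

**Theorem 4 (Dynamic Optimization).** *Suppose that $U_j\le D_j$ for all $j$, and let $0<\epsilon\le1$. With $q=\lceil32/\epsilon\rceil$, this deterministic algorithm returns a schedule with WSDT at most $(1+\epsilon)T^{\rm dyn}$. Its running time is a function of $\epsilon$ times a fixed polynomial in the input length.*

*Proof.* The number of candidates depends only on $q$, which gives the running time.

The $q$ windows $(\theta,q\theta]$ are disjoint. For some $\theta$, the peers with $t_j^*$ in the window contribute at most $\delta T^{\rm dyn}$. Fix this $\theta$ and take $E=\{j\in H:t_j^*\le\theta\}$, ordered by $t_j^*$. The first phase costs at most $\sum_{j\in E}W_jt_j^*$.

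We bound $\theta\sum_{j\in J}W_j$ in three parts.

- Peers with $t_j^*>q\theta$ contribute at most $\delta T^{\rm dyn}$.
- Peers with $\theta<t_j^*\le q\theta$ contribute at most $\delta T^{\rm dyn}$, by the choice of $\theta$.
- At most $\theta$ peers finish by time $\theta$, because the total upload rate is at most 1. Such a peer in $J$ lies outside $H$. Every $t_i^*$ is at least 1, so its weight is at most $T^{\rm dyn}/(q\theta^2)$. These peers also contribute at most $\delta T^{\rm dyn}$.

Thus $\theta\sum_{j\in J}W_j\le3\delta T^{\rm dyn}$. By Lemmas 4 and 5, the second phase costs at most

$$\sum_{j\in J}W_j\Big((1+2\delta)^3t_j^*+\theta+(1+2\delta)^2q^2+q\Big)\le\sum_{j\in J}W_j\big((1+2\delta)^3t_j^*+6\theta\big).$$

The total WSDT is at most $\big((1+2\delta)^3+18\delta\big)T^{\rm dyn}\le(1+32\delta)T^{\rm dyn}$. ∎

## VII. Conclusion

In the static fluid model, peers never need to code and no chunk needs more than two hops, whatever the capacities and weights. The source sometimes does need to code. The resulting description of the rate region reduces the optimization of [1] to $2N$ variables and gives an approximation scheme that is linear in the number of peers.

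When uplinks do not exceed downlinks, the static optimum is at most $4/3$ times the water-filling bound, and this constant cannot be improved. Under the same condition, the dynamic optimum can be approximated arbitrarily well without knowing the finishing order. The dynamic scheme has a very large dependence on $\epsilon$ and may use network coding in its first phase. This paper does not determine whether that coding is necessary.
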